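# The quasi-optimal AHSS convergence factor fails for nonlinear saddle-point problems, but only by a doubly exponentially small amount

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The quasi-optimal parameters and the quasi-optimal convergence factor $\varrho$ of the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration depend only on bounds $\eta_{\min},\eta_{\max}$ for the eigenvalues of the $(1,1)$-block and bounds $\mu_{\min},\mu_{\max}$ for the singular values of the constraint matrix. We ask whether $\varrho$ remains a worst-case factor when the $(1,1)$-block is replaced by the gradient of a convex function with the same curvature bounds, the $(2,2)$-block being zero. If $\kappa=\eta_{\max}/\eta_{\min}>1$ and $\mu_{\max}>\mu_{\min}$, it does not, whatever parameters are used. We determine the size of the loss. For $\kappa\ge2$ and $\mu_{\max}\ge3\mu_{\min}$, the best worst-case factor is $\varrho^{1-\varepsilon}$ with $\ln\ln(1/\varepsilon)=\Lambda+O(1)$, where $\Lambda$ is an explicit quantity of order $\sqrt\kappa$. The quasi-optimal parameters obey the same law. We also give explicit error bounds and show that every counterexample at these parameters has at least a constant multiple of $e^{\Lambda}$ constraints.

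KEY WORDS: nonlinear saddle-point problem; Hermitian and skew-Hermitian splitting; quasi-optimal parameter; worst-case convergence factor; Zames–Falb multiplier

## 1. INTRODUCTION

We study saddle-point problems of the form

$$
\nabla f(y)+Ez=0,\qquad -E^Ty=g. \tag{1}
$$

Here $f:\mathbb R^p\to\mathbb R$ is $\eta_{\min}$-strongly convex and has an $\eta_{\max}$-Lipschitz gradient, $E\in\mathbb R^{p\times q}$ has its singular values in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$, $p\ge q$, and $g\in\mathbb R^q$. These are the optimality conditions for minimizing $f$ under linear equality constraints, and they have a unique solution $x_\star=(y_\star,z_\star)$. If $f$ is quadratic with Hessian $B$, then (1) is the usual linear saddle-point problem.

In the linear case, the Hermitian and skew-Hermitian splitting (HSS) iteration [1] was analyzed by Benzi and Golub [2], and its two-parameter version AHSS was introduced by Bai and Golub [3]. Bai [4] then treated the Rayleigh quotients of $B$ and $E^TE$ as independent variables. This gave quasi-optimal parameters $\alpha_{\rm opt},\beta_{\rm opt}$ and a quasi-optimal factor $\varrho$ that depend only on the four bounds above. Both the iteration and these formulas make sense for a non-quadratic $f$. It is therefore natural to ask whether $\varrho$ still describes the convergence.

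For (1), AHSS is a Peaceman–Rachford iteration [5] applied to the splitting into a gradient and a skew-symmetric map; see [6] for this splitting and [7] for other nonlinear HSS methods. The linear rate for this splitting in [8] needs a strongly monotone part, which the zero $(2,2)$-block excludes. Rates for other splitting and primal–dual methods are given in [9–11], and they do not address $\varrho$. Experience with momentum methods suggests a substantial loss. The heavy-ball method tuned for quadratics may fail to converge [12, 13], and Nesterov's method with its standard tuning asymptotically loses one third of its quadratic decay exponent [14, 15].

AHSS behaves differently. Put

$$
\kappa=\frac{\eta_{\max}}{\eta_{\min}},\qquad \tau=\frac{\mu_{\max}-\mu_{\min}}{\mu_{\max}+\mu_{\min}},
$$

and let $\rho_{\rm nl}(\alpha,\beta)$ be the worst-case convergence factor over all problems (1), of all dimensions, with the given four bounds. Our main result (Theorems 4.2 and 5.1) states that, for $\kappa\ge2$ and $\tau\ge1/2$,

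$$
\varrho^{\,1-\exp(-C_*e^{\Lambda})}\le\inf_{\alpha,\beta>0}\rho_{\rm nl}(\alpha,\beta)\le\rho_{\rm nl}(\alpha_{\rm opt},\beta_{\rm opt})\le\varrho^{\,1-\exp(-c_*e^{\Lambda})}. \tag{2}
$$

The constants $c_*,C_*>0$ are absolute. The quantity $\Lambda$, defined in (8), lies between $2.22\sqrt{\kappa-1}$ and $2.47\sqrt\kappa$. The upper bound holds for all $\kappa>1$ and $\tau\ge0$. The strict inequality $\inf\rho_{\rm nl}>\varrho$ holds for all $\kappa>1$ and $\tau>0$.

Our starting point is a known duality between Zames–Falb multipliers [16–18] and self-similar orbits. It was proved for stability by Kharitenko and Scherer [19]. For the rates of unconstrained stationary methods, see Pokutta and Stellato [14] and, closest to our setting, Pasechnyuk-Vilensky and Takáč [15, Theorem 4.7]. We claim no novelty for this principle, and we prove the version that we need. The new step is the solution of the resulting multiplier problem. One multiplier must serve all singular values of $E$ at once. This forces an analytic function to be small on an interval far from the point where it is normalized, and (2) measures how small it can be.

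Section 2 describes the iteration and Section 3 gives the multiplier criterion. Upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 contains concluding remarks, and Appendix A contains three lemmas on analytic functions.

We assume $\kappa>1$ throughout, since $\kappa=1$ gives a linear problem. We write $|\cdot|$ for the Euclidean norm and put $X_+=\max\{X,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2. THE NONLINEAR AHSS ITERATION METHOD

**The nonlinear AHSS iteration method.** Choose $\alpha,\beta>0$ and $x^{(0)}=(y^{(0)},z^{(0)})$. For $k=0,1,\ldots$, carry out the following two steps.

*Step 1:* Solve

$$
\alpha y^{(k+1/2)}+\nabla f(y^{(k+1/2)})=\alpha y^{(k)}-Ez^{(k)},\qquad \beta z^{(k+1/2)}=E^Ty^{(k)}+\beta z^{(k)}+g.
$$

*Step 2:* Solve

$$
\begin{bmatrix}\alpha I&E\\-E^T&\beta I\end{bmatrix}
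\begin{bmatrix}y^{(k+1)}\\ z^{(k+1)}\end{bmatrix}
=\begin{bmatrix}\alpha y^{(k+1/2)}-\nabla f(y^{(k+1/2)})\\ \beta z^{(k+1/2)}+g\end{bmatrix}.
$$

For quadratic $f$ this is the method of [3, 4]. We use the norm $\|x\|=(|y|^2+\alpha^{-2}|Ez|^2)^{1/2}$, which is equivalent to the Euclidean norm uniformly over our class of problems. We define $\rho_{\rm nl}(\alpha,\beta)$ as the infimum of those $r>0$ for which a single constant $K$ gives

$$
\|x^{(k)}-x_\star\|\le Kr^k\|x^{(0)}-x_\star\|\qquad(k\ge0) \tag{3}
$$

for every problem (1) with the given four bounds and every $x^{(0)}$. Restricting to infinitely differentiable $f$ would not change $\rho_{\rm nl}$, because mollification preserves the curvature bounds and approximates the solution and any finite number of iterates.

After translating the variables and subtracting an affine function from $f$, we may assume that $x_\star=0$, $g=0$, $f(0)=0$ and $\nabla f(0)=0$. Put

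$$
a=\frac{\eta_{\min}}\alpha,\quad b=\frac{\eta_{\max}}\alpha,\quad G=(\alpha\beta I+EE^T)^{-1}(\alpha\beta I-EE^T),\quad \gamma(\mu)=\frac{\alpha\beta-\mu^2}{\alpha\beta+\mu^2}.
$$

The eigenvalues of $G$ are the values of $\gamma(\mu)$ at the singular values of $E$, together with $1$ if $p>q$.

**Lemma 2.1**
Let $u_k=y^{(k+1/2)}$, $h_k=\nabla f(u_k)/\alpha$, $v_k=y^{(k)}-Ez^{(k)}/\alpha$ and $w_{k-1}=y^{(k)}+Ez^{(k)}/\alpha$. Then $\|x^{(k)}\|^2=\frac12(|v_k|^2+|w_{k-1}|^2)$, and the iteration is equivalent to

$$
v_k=u_k+h_k,\qquad w_k=u_k-h_k,\qquad v_{k+1}+w_{k-1}=2Gu_k\qquad(k\ge0). \tag{4}
$$

*Proof*
The first two relations are the $y$-equations of Steps 1 and 2. The $z$-equations combine to $\beta(z^{(k+1)}-z^{(k)})=E^T(y^{(k+1)}+y^{(k)})$. Multiplication by the injective matrix $E$ turns this into

$$
(\alpha\beta I+EE^T)(v_{k+1}+w_{k-1})=(\alpha\beta I-EE^T)(v_k+w_k),
$$

which is the third relation. The norm identity is the parallelogram law. □

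For $f=\eta|y|^2/2$, the eigenvalues of the iteration matrix are therefore the roots of

$$
(1+\eta/\alpha)\lambda^2-2\gamma(\mu)\lambda+(1-\eta/\alpha)=0, \tag{5}
$$

together with $(\alpha-\eta)/(\alpha+\eta)$ if $p>q$.

The quasi-optimal parameters of [4, Theorem 3.1] are the solution of

$$
\alpha\beta=\mu_{\min}\mu_{\max},\qquad \tau\alpha\sqrt{\alpha^2-\eta_{\min}^2}=\alpha^2-\eta_{\min}\eta_{\max},
$$

and $\varrho^2=(\alpha_{\rm opt}-\eta_{\min})/(\alpha_{\rm opt}+\eta_{\min})$. Only these formulas are taken from [4]. To parametrize them, define the decreasing function

$$
\mathsf T(s)=\cosh s-\kappa\tanh s\sinh s=1-(\cosh s-1)\Big(\kappa-1+\frac\kappa{\cosh s}\Big),\qquad s>0, \tag{6}
$$

and let $\sigma>0$ solve $\mathsf T(\sigma)=\tau$. Then

$$
\alpha_{\rm opt}=\eta_{\min}\coth\sigma,\qquad \beta_{\rm opt}=\mu_{\min}\mu_{\max}/\alpha_{\rm opt},\qquad \varrho=e^{-\sigma}. \tag{7}
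$$

Define $\theta_o\in(0,\pi/2]$ and $\Lambda$ by

$$
\cos\theta_o=\tau\cosh\sigma=1-(\kappa-1)\sinh^2\sigma,\qquad \Lambda=\frac{\pi\theta_o}{2\sigma}. \tag{8}
$$

In particular $\cosh^2\sigma\le\kappa/(\kappa-1)$. From $4\theta_o^2/\pi^2\le1-\cos\theta_o\le\theta_o^2/2$ and $\sigma\le\sinh\sigma\le\sigma\cosh\sigma$ we obtain

$$
\frac\pi{\sqrt2}\sqrt{\kappa-1}\le\Lambda\le\frac{\pi^2}4\sqrt\kappa. \tag{9}
$$

At the parameters (7), $\gamma(\mu)$ ranges over $[-\tau,\tau]$. For $\eta=\eta_{\min}$, the roots of (5) are then $\varrho e^{\pm i\theta}$ with $\theta_o\le\theta\le\pi-\theta_o$. Hence the problem with $B=\eta_{\min}I$ has spectral radius exactly $\varrho$, for every admissible $E$.

## 3. THE MULTIPLIER CRITERION

In this section $\alpha$ and $\beta$ are arbitrary. Fix $r=e^{-s}<1$. For real $\theta$ and $\gamma$ put

$$
\lambda=e^{-(s+i\theta)},\quad S=\sinh(s+i\theta),\quad Q_a=\cosh(s+i\theta)-aS-\gamma,\quad Q_b=Q_a-(b-a)S.
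$$

Let $\mathcal M_r$ be the set of functions

$$
M(\theta)=\sum_j\omega_j\frac{1-\lambda^j}{1-r^{2j}}+\sum_j\omega_j'\frac{1-\bar\lambda^j}{1-r^{2j}}-1, \tag{10}
$$

where $\omega$ and $\omega'$ are probability vectors on $\{1,2,\ldots,\infty\}$, and powers with exponent $\infty$ are zero. This set is convex. It is compact in the uniform norm, since $\lambda^j\to0$ uniformly.

A *multiplier* is a positive multiple of an element of $\mathcal M_r$. By convexity, every nonzero combination of $1$, $1-\lambda^j$ and $1-\bar\lambda^j$ with nonnegative summable coefficients is a multiplier. We set

$$
F_M(\theta,\gamma)=\Re\big[M\,Q_b\,\overline{Q_a}\big].
$$

**Lemma 3.1**
Fix $E$, and suppose that the iteration matrix for $B=\eta_{\min}I$ has spectral radius less than $r$. Suppose that a multiplier satisfies $F_M(\theta,\gamma)\ge\delta>0$ for all $\theta$ and all eigenvalues $\gamma$ of $G$. Then (3) holds for every admissible $f$, with

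$$
K=3(2+b)^2e^s\cosh s\coth s\;\|M\|_\infty/\delta. \tag{11}
$$

*Proof*
We may take $M\in\mathcal M_r$. Consider first an orbit with $\sum_kr^{-2k}\|x^{(k)}\|^2<\infty$.

The function $\phi=f/\alpha-a|\cdot|^2/2$ is convex and has a $(b-a)$-Lipschitz gradient. Put

$$
D_k=h_k-au_k,\quad P_k=bu_k-h_k,\quad \Psi_k=(b-a)\phi(u_k)-\tfrac12|D_k|^2,\quad \Psi_k'=D_k^TP_k-\Psi_k.
$$

The standard inequality [20, Theorem 2.1.5]

$$
\phi(u_l)\ge\phi(u_k)+D_k^T(u_l-u_k)+\frac{|D_l-D_k|^2}{2(b-a)}
$$

is equivalent to the first of the relations

$$
D_k^T(P_k-P_l)\ge\Psi_k-\Psi_l,\qquad P_k^T(D_k-D_l)\ge\Psi'_k-\Psi'_l. \tag{12}
$$

The second relation is the first with $k$ and $l$ exchanged. Comparison with the origin, which we label by the index $\infty$, gives $\Psi_k,\Psi_k'\ge0$.

Take $l=k+j$ in (12), multiply by $r^{-2k}$, and sum over $k\ge0$. The right-hand sides are at least $(1-r^{2j})\sum r^{-2k}\Psi_k$ and $(1-r^{2j})\sum r^{-2k}\Psi'_k$, respectively. Write $\hat u=\sum_{k\ge0}u_k\lambda^{-k}$, and similarly for other sequences. Since $\Psi_k+\Psi_k'=D_k^TP_k$, Parseval's identity and (10) give

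$$
\int_0^{2\pi}\Re[M\hat D^*\hat P]\,d\theta\ge0. \tag{13}
$$

Transforming (4) gives

$$
S\hat D=Q_a\hat u-R,\qquad S\hat P=-(Q_b\hat u-R),
$$

where $\gamma$ is replaced by $G$ and $R=(\lambda v_0-w_{-1})/2$. We have $|R|\le\|x^{(0)}\|$. Moreover $|Q_a|,|Q_b|\le Q:=(2+b)\cosh s$, and so $\delta\le\|M\|_\infty Q^2$. Therefore

$$
\begin{aligned}
|S|^2\,\Re[M\hat D^*\hat P]&\le-\delta|\hat u|^2+\|M\|_\infty\big(2Q|\hat u||R|+|R|^2\big)\\
&\le-\frac\delta2|\hat u|^2+\frac{3\|M\|_\infty^2Q^2}{\delta}\|x^{(0)}\|^2.
\end{aligned}
$$

Since $\sinh s\le|S|\le\cosh s$, (13) yields

$$
\sum_{k\ge0} r^{-2k}|u_k|^2\le6\big(\|M\|_\infty Q\coth s/\delta\big)^2\|x^{(0)}\|^2.
$$

Because $|v_k|,|w_k|\le(1+b)|u_k|$, we conclude that

$$
\sum_{k\ge1}r^{-2k}\|x^{(k)}\|^2\le K^2\|x^{(0)}\|^2. \tag{14}
$$

Also $K\ge1$, so (3) holds for this orbit.

It remains to show that every orbit has a finite weighted sum. We use a homotopy, as is customary for noncausal multipliers [21]. For $0\le\xi\le1$, let $\mathcal T_\xi$ be the iteration map of the admissible function $(1-\xi)\eta_{\min}|y|^2/2+\xi f$. Step 1 is a resolvent. Hence there is an $L$ such that every $\mathcal T_\xi$ is $L$-Lipschitz and $\|\mathcal T_\xi x-\mathcal T_{\xi'}x\|\le L|\xi-\xi'|\|x\|$.

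Call $\xi$ *good* if all orbits of $\mathcal T_\xi$ have finite weighted sums. By hypothesis $0$ is good. If $\xi$ is good, then (14) provides, for each $x$, an index $1\le k\le\lceil4K^2\rceil$ with $\|\mathcal T_\xi^kx\|\le\frac12r^k\|x\|$. Consequently $\|\mathcal T_{\xi'}^kx\|\le\frac34r^k\|x\|$ whenever $|\xi'-\xi|\le\xi_0$, where $\xi_0>0$ depends only on $K$, $L$ and $r$. Iterating this inequality shows that $\xi'$ is good. After finitely many steps we reach $\xi=1$. □

The converse rests on convex interpolation; compare [22] and [15, Theorem 4.7].

**Lemma 3.2**
Let $\mu_1,\ldots,\mu_N\in[\mu_{\min},\mu_{\max}]$. Suppose that no multiplier satisfies $F_M(\theta,\gamma(\mu_l))\ge0$ for all $\theta$ and $l$. Then some problem (1), whose singular values are among the $\mu_l$, has an orbit with $\|x^{(k)}-x_\star\|=r^k\|x^{(0)}-x_\star\|>0$ for all $k$.

*Proof*
By compactness there are finitely many points $(\theta_n,\gamma_n)$, with each $\gamma_n$ among the $\gamma(\mu_l)$, such that every $F_M$ is negative at one of them. The vectors $(F_M(\theta_n,\gamma_n))_n$, $M\in\mathcal M_r$, form a compact convex set disjoint from the nonnegative orthant. Separation gives weights $\varpi_n\ge0$, not all zero, such that

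$$
\sum_n\varpi_nF_M(\theta_n,\gamma_n)<0\qquad\text{for all }M\in\mathcal M_r. \tag{15}
$$

Identify $\mathbb C$ with $\mathbb R^2$. Let $E$ be block diagonal, with $n$th block $\mu_lI_2$ when $\gamma_n=\gamma(\mu_l)$. Define, componentwise,

$$
(u_k)_n=\sqrt{\varpi_n}\,|S_n|\lambda_n^k,\qquad (h_k)_n=\frac{\cosh(s+i\theta_n)-\gamma_n}{S_n}(u_k)_n\qquad(k\ge-1).
$$

Then $v_k=u_k+h_k$ and $w_k=u_k-h_k$ satisfy (4). With $D_k$ and $P_k$ as before,

$$
D_0^TP_j=-\sum_n\varpi_n\Re[\lambda^jQ_b\overline{Q_a}],\qquad D_j^TP_0=-\sum_n\varpi_n\Re[\bar\lambda^jQ_b\overline{Q_a}],
$$

where the brackets are evaluated at $(\theta_n,\gamma_n)$. Put

$$
I_j=\frac{D_0^T(P_0-P_j)}{1-r^{2j}},\qquad J_j=\frac{P_0^T(D_0-D_j)}{1-r^{2j}}.
$$

Taking point masses in (10), we see from (15) that $I_j+J_l\ge D_0^TP_0$ for all $j,l\ge1$. Let $\Psi_k=r^{2k}\inf_jI_j$ and $\Psi_k'=D_k^TP_k-\Psi_k$. A unit shift of both indices multiplies all inner products by $r^2$. Hence both relations (12) hold for $l>k\ge0$, and so the first holds for all $k,l\ge0$.

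It follows that

$$
\Psi(P)=\sup_{k\ge0}\,[\Psi_k+D_k^T(P-P_k)]
$$

is a finite convex function with $D_k\in\partial\Psi(P_k)$. Its Moreau envelope $\tilde\Psi(u)=\min_P[\Psi(P)+\frac12|u-P|^2]$ is convex and has a $1$-Lipschitz gradient, with $\nabla\tilde\Psi(P_k+D_k)=D_k$. Since $P_k+D_k=(b-a)u_k$, the function

$$
f(u)=\frac{\eta_{\min}}2|u|^2+\frac\alpha{b-a}\tilde\Psi((b-a)u)
$$

is admissible and satisfies $\nabla f(u_k)=\alpha h_k$. By continuity $\nabla f(0)=0$, so $x_\star=0$ when $g=0$. As $E$ is invertible, the pairs $(v_k,w_{k-1})$ define vectors $x^{(k)}$. By Lemma 2.1 they form the required orbit. □

## 4. UPPER BOUNDS AT THE QUASI-OPTIMAL PARAMETERS

We now use the parameters (7) and take $s=(1-\varepsilon)\sigma$ with $0<\varepsilon\le1/2$. Thus $r=\varrho^{1-\varepsilon}$, and the first hypothesis of Lemma 3.1 holds.

We shall prescribe the real part of $MS$. Put

$$
V_j=e^{2sj}-1,\qquad W_j=j\sinh(2s)e^{2sj}.
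$$

Then $W_j\ge V_j$ for every integer $j$. For a real, even, $\pi$-periodic function $\chi=\sum_j\chi_je^{2ij\theta}$ define

$$
\|\chi\|_s=2\sum_{j\ge1}|\chi_j|(W_j-V_j).
$$

We call $\chi$ a *window* if $0\le\chi\le\chi(0)=1$ and $\|\chi\|_s\le1$.

**Lemma 4.1**
For each window $\chi$ there is a $\pi$-periodic multiplier $M=m+i\tilde m$, with $m$ even, such that

$$
m\ge1,\qquad \tilde m=\tanh s\,(m-\chi)\cot\theta,\qquad \|M\|_\infty\le1+1/s.
$$

*Proof*
On sequences indexed by $j\ge1$, define the nonnegative operator

$$
(T\phi)_j=\tanh s\Big(\phi_j+2\sum_{l>j}\phi_l\Big).
$$

A direct calculation gives $(1-\tanh s)W_j-(1+\tanh s)W_{j-1}=V_j-V_{j-1}$. Summing over $j$ yields $W=V+T^TW$, and hence $\sum_{n\ge1}(T^T)^nV\le W-V$.

Write $|\chi|$ for the sequence $(|\chi_j|)_{j\ge1}$, and put $\phi=\sum_{n\ge1}T^n|\chi|$. Then

$$
\phi=T(\phi+|\chi|),\qquad 2\sum_j\phi_jV_j\le\|\chi\|_s\le1.
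$$

Let $\psi=T(\phi+(\chi_j)_{j\ge1})$, so that $|\psi_j|\le\phi_j$, and set

$$
m=1+2\sum_{j\ge1}\phi_j(1-\cos2j\theta),\qquad \tilde m=2\sum_{j\ge1}\psi_j\sin2j\theta.
$$

We have

$$
m-\chi=2\sum_{j\ge1}(\phi_j+\chi_j)(1-\cos2j\theta),\qquad (1-\cos2j\theta)\cot\theta=\sin2j\theta+2\sum_{l=1}^{j-1}\sin2l\theta.
$$

These two identities give the formula for $\tilde m$. Furthermore,

$$
M=\Big(1-2\sum_j\phi_jV_j\Big)+\sum_je^{2sj}\big[(\phi_j+\psi_j)(1-\lambda^{2j})+(\phi_j-\psi_j)(1-\bar\lambda^{2j})\big].
$$

The coefficients are nonnegative and summable, so $M$ is a multiplier. Finally, $|M|\le1+4\sum\phi_j\le1+2/V_1\le1+1/s$. □

We next estimate $F_M$ for this multiplier. It is invariant under $\theta\mapsto-\theta$ and under $(\theta,\gamma)\mapsto(\theta+\pi,-\gamma)$. We may therefore take $0\le\theta\le\pi/2$, provided that we consider $-\gamma$ along with $\gamma$. Since $a=\tanh\sigma$, we have $Q_a=X-iY$ with

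$$
X=\frac{\cosh\varepsilon\sigma}{\cosh\sigma}\cos\theta-\gamma,\qquad Y=\frac{\sinh\varepsilon\sigma}{\cosh\sigma}\sin\theta.
$$

Introduce

$$
\Delta=(b-a)\sinh\sigma=\frac{1-\cos\theta_o}{\cosh\sigma}\le1,\qquad t=t(\theta)=\frac{1-\cos\theta}{1-\cos\theta_o},\qquad Z=\frac X\Delta.
$$

By (8),

$$
Z\ge1-t\qquad\text{whenever }\gamma\le\tau. \tag{16}
$$

Lemma 4.1 and $m\ge1\ge\chi$ give $\Re(MS)=\chi\sinh s\cos\theta$ and $\sin\theta\,\Im(MS)\ge\cosh s\sin^2\theta$. We insert these into

$$
F_M=m(X^2+Y^2)-(b-a)X\,\Re(MS)+(b-a)Y\,\Im(MS). \tag{17}
$$

By convexity of $\sinh$,

$$
\sinh s\le(1-\varepsilon)\sinh\sigma,\qquad \sinh\varepsilon\sigma\cosh s=\tfrac12\big[\sinh\sigma-\sinh(1-2\varepsilon)\sigma\big]\ge\varepsilon\sinh\sigma.
$$

Also $\sin^2\theta=(1+\cos\theta)\,t\Delta\cosh\sigma$. Hence

$$
F_M/\Delta^2\ge Z^2-(1-\varepsilon)\chi Z_+\cos\theta+\varepsilon t(1+\cos\theta).
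$$

Replacing the explicit occurrences of $\cos\theta$ by $0$ or by $1$, we get

$$
F_M/\Delta^2\ge\min\big\{Z^2+\varepsilon t,\ Z^2-(1-\varepsilon)\chi Z_++2\varepsilon t\big\}. \tag{18}
$$

For $\gamma=1$ we have $X<0$, and so

$$
F_M\ge X^2\ge\Big(1-\frac{\cosh(\sigma/2)}{\cosh\sigma}\Big)^2>0. \tag{19}
$$

These estimates lead to the following test.

**Lemma 4.2**
Let $\kappa\ge9$, fix $E$, and let $\chi$ be a window. Suppose that, for each $\theta\in[0,\pi/2]$ and each $\gamma=\pm\gamma(\mu)$ with $\mu$ a singular value of $E$,

$$
\chi(\theta)\le|Z|\qquad\text{or}\qquad\chi(\theta)^2\le8\varepsilon t. \tag{20}
$$

Then (3) holds for every admissible $f$, with $r=\varrho^{1-\varepsilon}$ and $K=C\varepsilon^{-2}\sigma^{-8}$.

*Proof*
Condition (20) also holds for $\gamma=-1$, where $Z\ge1$. Either alternative implies $Z^2-\chi Z_++2\varepsilon t\ge0$. By (18) and (16),

$$
F_M/\Delta^2\ge\varepsilon(Z^2+2\varepsilon t)\ge\varepsilon\big(Z^2+2\varepsilon(1-Z)\big)\ge\varepsilon^2.
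$$

Now $\sigma\le C$, $\Delta\ge c\sigma^2$, and $b\le\coth\sigma$ because $\tau\ge0$. Together with (19), this lets us take $\delta=c\varepsilon^2\sigma^4$ in Lemma 3.1. Formula (11) gives the stated $K$. □

Two elementary windows already give explicit bounds.

**Theorem 4.1**
Let the nonlinear AHSS iteration be applied to (1) with the parameters (7).

(i) For all $\kappa>1$, $\ \rho_{\rm nl}(\alpha_{\rm opt},\beta_{\rm opt})\le\varrho^{\,2\sqrt2-2}$.

(ii) If $\kappa\ge9$ and $\frac14e^{(5-\kappa)/2}\le\varepsilon\le\frac12$, then (3) holds with $r=\varrho^{1-\varepsilon}$ and $K=C\varepsilon^{-2}\sigma^{-8}$.

*Proof*
For (i), take $\chi=M=1$ and $3-2\sqrt2<\varepsilon\le1/2$, and let $\gamma\le\tau$. By (16), the first entry in (18) is positive, and so is the second when $Z\le0$. When $Z>0$, the second entry is at least

$$
Z^2-(1+\varepsilon)Z+2\varepsilon\ge2\varepsilon-(1+\varepsilon)^2/4>0.
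$$

With (19), this shows that $F_M$ has a positive minimum over all $\theta$ and all $\gamma\in[-\tau,\tau]\cup\{1\}$. Lemma 3.1 applies, and we let $\varepsilon\downarrow3-2\sqrt2$.

For (ii), take

$$
\chi^G(\theta)=\exp\Big(-\frac{\sin^2\theta}{4\sinh^2s}\Big).
$$

Its Fourier coefficients are nonnegative, and $\sum_j\chi^G_je^{j\xi}=\exp\big(\sinh^2(\xi/2)/(4\sinh^2s)\big)$. Evaluate this identity and its derivative at $\xi=2s$. Since $\cosh^2s\le9/8$, we find

$$
\|\chi^G\|_s\le2\sum_{j\in\mathbb Z}\chi_j^G(W_j-V_j)=2-e^{1/4}(2-\cosh^2s)<0.9. \tag{21}
$$

Thus $\chi^G$ is a window.

Put $A=(\kappa-1)/4\ge2$. On $[0,\pi/2]$, (8) gives $\chi^G\le e^{-At}$. By convexity and $e^{1-A}\le1/A$, we have $e^{-At}\le1-t$ for $0\le t\le1-1/A$. Hence

$$
\chi^G\le1-t\quad\text{if }t\le1-1/A,\qquad \chi^G\le e^{1-A}\quad\text{if }t\ge1-1/A. \tag{22}
$$

In the first case $\chi^G\le Z$ by (16). In the second case $t\ge1/2$, so $(\chi^G)^2\le e^{(5-\kappa)/2}\le8\varepsilon t$. Lemma 4.2 finishes the proof. □

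For example, the relative loss in the decay exponent is below $1.4\times10^{-4}$ for $\kappa\ge20$ and below $1.4\times10^{-17}$ for $\kappa\ge80$, whatever the conditioning of $E$.

We remark that this smallness depends on the existence of the potential $f$. The proof of (i) uses only $D_k^TP_k\ge0$. It therefore also covers nonsymmetric blocks $B$ with

$$
\big\|B-\tfrac12(\eta_{\max}+\eta_{\min})I\big\|_2\le\tfrac12(\eta_{\max}-\eta_{\min}).
$$

For these blocks the exponent $2\sqrt2-2$ cannot be improved. To see this, fix $0<\varepsilon<3-2\sqrt2$, take $\gamma=\tau$, and choose $\theta$ with $t=(1-\varepsilon)/2$. As $\kappa\to\infty$ and $\tau\to1$, we have $\theta\to0$, $\sigma^2/\Delta\to0$ and $Z\to1-t$. So (17) with $M=1$ gives

$$
F_1/\Delta^2\to2\varepsilon-(1+\varepsilon)^2/4<0.
$$

When $F_1<0$, the number $H=(\cosh(s+i\theta)-\tau)/S$ lies in the disk with diameter $[a,b]$. The block $B=\alpha H$ on $\mathbb C=\mathbb R^2$, with $E=\mu_{\min}I$, then gives an eigenvalue of modulus $\varrho^{1-\varepsilon}$.

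The true size of the loss for gradients is reached by multiplying $\chi^G$ by a Blaschke product. This construction is carried out in Lemma A1.

**Theorem 4.2**
There is an absolute constant $c_*>0$ such that the following statements hold for the parameters (7) and all $\kappa>1$.

(i) $\rho_{\rm nl}(\alpha_{\rm opt},\beta_{\rm opt})\le\varrho^{\,1-\exp(-c_*e^\Lambda)}$.

(ii) If $E$ has at most $c_*e^\Lambda$ distinct singular values, then for every admissible $f$,

$$
\|x^{(k)}-x_\star\|\le C\sigma^{-8}(1+k\sigma)^2\varrho^k\,\|x^{(0)}-x_\star\|\qquad(k\ge0).
$$

*Proof*
Let $c_*=\min\{c_0/2,e^{-12}\}$, with $c_0$ from Lemma A1, and put $n=\lfloor c_*e^\Lambda\rfloor$. If $n=0$, then (ii) is vacuous, and (i) follows from Theorem 4.1(i) because $e^{-1}>3-2\sqrt2$. So let $n\ge1$. Then $\Lambda\ge12$, and $\kappa\ge20$ by (9).

For (i), take $\varepsilon=4^{-n}/8$, which is at most $\exp(-c_*e^\Lambda)$. Let $\mathcal Z$ consist of the points $\theta_o+js\le\pi/2$, $j=0,1,\ldots$, each repeated $n$ times. Then

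$$
\sum_{\zeta\in\mathcal Z}e^{-\pi\zeta/(2s)}\le\frac{ne^{-\Lambda}}{1-e^{-\pi/2}}\le c_0.
$$

Let $\chi$ be the window of Lemma A1. For $\theta\le\theta_o$, part (a) with $\zeta=\theta_o$ gives $\chi\le1-t\le Z$. Every $\theta\in[\theta_o,\pi/2]$ lies within $s$ of a point of $\mathcal Z$. There, part (b) gives $\chi\le\tanh^{2n}(\pi/4)\le2^{-n}$, and hence $\chi^2\le8\varepsilon\le8\varepsilon t$. Lemma 4.2 proves (i).

For (ii), let $\varepsilon\in(0,1/2]$ be arbitrary. To each distinct singular value $\mu$ assign the point $\zeta\in[\theta_o,\pi/2]$ defined by

$$
\cos\zeta=|\gamma(\mu)|\frac{\cosh\sigma}{\cosh\varepsilon\sigma}.
$$

These points satisfy $\sum e^{-\pi\zeta/(2s)}\le ne^{-\Lambda}\le c_0$. For $\gamma=\pm\gamma(\mu)$ and $\theta\in[0,\pi/2]$ we have $|Z|\ge|t(\theta)-t(\zeta)|$. So the window of Lemma A1 satisfies $\chi\le|Z|$, and Lemma 4.2 applies for every such $\varepsilon$. For a given $k\ge1$, choose $\varepsilon=\min\{1/2,1/(k\sigma)\}$. □

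## 5. A LOWER BOUND FOR ALL PARAMETERS

We now show that the loss in Theorem 4.2(i) does occur, and that no change of parameters removes it.

**Theorem 5.1**
Let $\kappa_1>1$ and $0<\tau_1<1$. There is a constant $C_*$, depending only on $\kappa_1$ and $\tau_1$, with the following property. If $\kappa\ge\kappa_1$ and $\tau\ge\tau_1$, then for every $\alpha,\beta>0$ there are a problem (1) and an initial guess such that

$$
\limsup_{k\to\infty}\|x^{(k)}-x_\star\|^{1/k}\ge\varrho^{\,1-\exp(-C_*e^\Lambda)}>\varrho.
$$

The matrix $E$ of this problem has at most $C_*e^\Lambda$ distinct singular values.

*Proof*
In this proof $c$ and $C$ may depend on $\kappa_1$ and $\tau_1$. By (8), $\sigma\le\sigma_1:=\operatorname{arsinh}\big((\kappa_1-1)^{-1/2}\big)$. Put

$$
N=\lceil C_1e^\Lambda\rceil,\qquad \varepsilon=e^{-C_2N},\qquad s=(1-\varepsilon)\sigma,\qquad r=e^{-s}.
$$

The constants $C_1,C_2\ge1$ are chosen at the end, and $c,C$ do not depend on them. By (9), $\kappa\le N$. Hence $\kappa\varepsilon$ and $N\sqrt\varepsilon$ are as small as we wish when $C_2$ is large. It suffices to find an orbit with factor at least $r$ for a problem with at most $N$ distinct singular values.

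*Step 1: The parameters may be assumed nearly quasi-optimal.* If (5) has a root of modulus at least $r$ for some admissible $\eta$ and $\mu$, then a linear problem with $p=q=1$ gives the required orbit. Assume otherwise. The product of the roots for $\eta=\eta_{\min}$, and the sign of (5) at $\lambda=\pm r$ for $\eta=\eta_{\max}$, give

$$
a>\tanh s,\qquad |\gamma(\mu)|<\cosh s-\kappa a\sinh s<\mathsf T(s). \tag{23}
$$

Let $\gamma_+=\gamma(\mu_{\min})$, $\gamma_-=-\gamma(\mu_{\max})$ and $\mathsf R(\gamma)=(1-\gamma)/(1+\gamma)$. Then

$$
\mathsf R(\gamma_+)\mathsf R(\gamma_-)=\mu_{\min}^2/\mu_{\max}^2=\mathsf R(\tau)^2. \tag{24}
$$

In particular $\max\{\gamma_+,\gamma_-\}\ge\tau=\mathsf T(\sigma)$. So (23) implies $a\sinh s<\tanh\sigma\sinh\sigma$. Writing $d_a=a-\tanh s$ and $d_b=b-\tanh s$, we obtain

$$
0<d_a\le C\varepsilon\sigma,\qquad d_b\ge(\kappa-1)\tanh s\ge c\sigma. \tag{25}
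$$

Formula (6) gives $1-\mathsf T(s)\ge(1-C\varepsilon)(1-\tau)$ and $1-\tau\le C\kappa\sigma^2$. By (23), both factors on the left of (24) therefore exceed $(1-C\varepsilon)\mathsf R(\tau)$. It follows that both are at most $(1+C\varepsilon)\mathsf R(\tau)$. The function $\mathsf R$ is its own inverse and is $2$-Lipschitz on $[0,\infty)$. Thus

$$
\gamma_\pm\ge\tau-C\varepsilon\kappa\sigma^2. \tag{26}
$$

*Step 2: Choice of the singular values.* Put $\ell=\min\{1,\tau_1/(3\sigma_1)\}$. Since $\pi/2-\theta_o\ge\cos\theta_o\ge\tau_1$, we have $\theta_o+3\ell s\le\pi/2$. Define

$$
\theta_l=\theta_o+\ell s\Big(1+\frac lN\Big),\qquad \gamma_l=\frac{\cos\theta_l}{\cosh s}\qquad(1\le l\le N).
$$

From $\cos\theta_l\le\cos\theta_o-(1-\cos\ell s)$ we get

$$
0\le\gamma_l\le\tau+C\varepsilon\sigma^2-c\sigma^2.
$$

By (26), for large $C_2$ each $\gamma_l$ lies in $[-\gamma_-,\gamma_+]$. Hence $\gamma_l=\gamma(\mu_l)$ for some $\mu_l\in[\mu_{\min},\mu_{\max}]$. By Lemma 3.2, it now suffices to show that no multiplier has $F_M(\theta,\gamma_l)\ge0$ for all $\theta$ and $l$.

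*Step 3: Such a multiplier gives an analytic function with $N$ very small values.* Suppose that $M$ exists. By Lemma A2 we may normalize it so that $M(0)=1$. Put $m=\Re M$ and

$$
X_l(\theta)=\frac{\cos\theta-\cos\theta_l}{\cosh s},\qquad \Phi(\nu)=\frac{\Re[M(d_bS+d_a\bar S)]}{(d_a+d_b)\sinh s}\bigg|_{\theta=s\nu}.
$$

For $\gamma=\gamma_l$ we have $Q_a=X_l-d_aS$ and $Q_b=X_l-d_bS$. So $F_M\ge0$ reads

$$
X_l\,\Phi\le\frac{m\,(X_l^2+d_ad_b|S|^2)}{(d_a+d_b)\sinh s}. \tag{27}
$$

For real $\theta$, conjugating $M$ or $S$ amounts to replacing $\theta$ by $-\theta$. Lemma A2 therefore extends $\Phi$ to a function continuous on $|\Im\nu|\le1$ and analytic in the interior, with

$$
\Phi(0)=1,\qquad |\Phi(\nu)|\le C(1+|\nu|)^3.
$$

Take $\sqrt\varepsilon\le\ell/(4N)$ and consider the two points $\theta=\theta_l\mp s\sqrt\varepsilon$. The function $X_l$ is positive at the first and negative at the second. Between them $c\sigma\le\sin\theta\le\theta\le C\sqrt\kappa\,\sigma$, by (9). Hence, at both points,

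$$
c\sigma^2\sqrt\varepsilon\le|X_l|\le C\sigma^2\sqrt{\kappa\varepsilon},\qquad |m|\le C\kappa,\qquad |S|^2\le C\kappa\sigma^2.
$$

By (25) and (27), $\Phi\le C\kappa^2\sqrt\varepsilon$ at the first point and $\Phi\ge-C\kappa^2\sqrt\varepsilon$ at the second. Continuity provides real points $\nu_l$ with

$$
|\nu_l-\theta_l/s|\le\sqrt\varepsilon,\qquad |\Phi(\nu_l)|\le C\kappa^2\sqrt\varepsilon.
$$

*Step 4: The contradiction.* For large $C_2$, these points satisfy

$$
\frac\ell2\le\nu_l\le\frac{2\Lambda}\pi+4,\qquad |\nu_l-\nu_j|\ge\frac{\ell\,|l-j|}{2N}.
$$

Lemma A3 and $\kappa\le N$ give

$$
\exp(2e^{-2\pi}C_1)\le C+C^NN^2e^{-C_2N/2}.
$$

Choose $C_2$ so large that the last term is at most $1$ for all $N\ge1$. Then choose $C_1$ so large that the inequality fails. Thus no such multiplier exists, and the theorem holds with $C_*=C_2(C_1+1)$. □

Taking $\kappa_1=2$ and $\tau_1=1/2$ and adding Theorem 4.2(i) proves (2). In the same range, Theorems 4.2(ii) and 5.1 show that, at the parameters (7), the least number of distinct singular values in a counterexample lies between $c_*e^\Lambda$ and $C_*e^\Lambda$.

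We remark that the assumption $\tau>0$ cannot be dropped. If $\tau=0$, then $ab=1$ at the parameters (7), and $D_k^TP_k\ge0$ gives $|w_k|\le\varrho^2|v_k|$. Let $\Pi$ be the orthogonal projector onto the range of $E$. Then (4) and the definitions of $v_k,w_k$ give $v_{k+1}=-\Pi w_{k-1}+(I-\Pi)w_k$. Hence $|v_k|^2+\varrho^{-2}|\Pi w_{k-1}|^2$ contracts by the factor $\varrho^2$ at each step, and $\rho_{\rm nl}(\alpha_{\rm opt},\beta_{\rm opt})=\varrho$.

## 6. CONCLUSION

For $\kappa>1$ and $\tau>0$, the quasi-optimal AHSS factor is not the worst-case factor for nonlinear saddle-point problems. The relative loss in the decay exponent is nevertheless doubly exponentially small in $\sqrt\kappa$, and for $\kappa\ge2$ and $\tau\ge1/2$ its double logarithm is determined by (2) up to an additive constant. Thus, once $\kappa$ is moderately large, the quasi-optimal parameters can be used for non-quadratic objectives with a negligible loss in the worst-case factor.

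Our results assume exact solves in both half-steps and a zero $(2,2)$-block. We have not computed $c_*$ and $C_*$. The counterexamples are finite-dimensional, but they come from a separation argument, and we bound only the number of their distinct singular values from above, not their dimension. The corresponding question for a nonzero or nonlinear $(2,2)$-block is not treated here.

## APPENDIX A

**Lemma A1**
There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge20$ and $\sigma/2\le s<\sigma$. Let $\mathcal Z$ be a finite multiset in $[\theta_o,\pi/2]$ with $\sum_{\zeta\in\mathcal Z}e^{-\pi\zeta/(2s)}\le c_0$. Then there is a window $\chi$ such that

(a) $\chi(\theta)\le|t(\theta)-t(\zeta)|$ for all $\theta\in[0,\pi/2]$ and $\zeta\in\mathcal Z$;

(b) $\chi(\theta)\le\prod_{\zeta\in\mathcal Z}\tanh^2\dfrac{\pi(\theta-\zeta)}{4s}$ for all $\theta\in[\theta_o,\pi/2]$.

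*Proof*
Let $s\nu_n$ run through the numbers $\pm\zeta+k\pi$, with $\zeta\in\mathcal Z$ and $k\in\mathbb Z$, counted with multiplicity. Then $\varsigma:=\sum_ne^{-\pi|\nu_n|/2}\le Cc_0$. Define

$$
\Theta(\theta)=\prod_n\tanh^2\frac{\pi(\theta/s-\nu_n)}4,\qquad \chi=\chi^G\,\frac{\Theta}{\Theta(0)}.
$$

The product is even, $\pi$-periodic and analytic for $|\Im\theta|<2s$. On the real line it takes values in $[0,1]$. Since $\tanh^2(\xi/2)\ge1-4e^{-|\xi|}$, we have $\Theta(0)\ge1-4\varsigma\ge1/2$ for small $c_0$.

*Pointwise bounds.* The logarithm of each factor is concave away from its zero. Hence $\ln\Theta$ is even and concave on $(-\theta_o,\theta_o)$, and so $\chi\le\chi^G$ on $[0,\theta_o]$. On $[\theta_o,\pi/2]$ we have $\chi\le2e^{-A}\Theta\le\Theta$, where $A=(\kappa-1)/4$. This proves (b) and $0\le\chi\le1$.

If $t(\theta)\le1-1/A$, then (22) gives $\chi\le1-t(\theta)\le t(\zeta)-t(\theta)$. Otherwise, (22) and (9) give

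$$
\chi(\theta)\le2e^{1-A}\frac{\pi|\theta-\zeta|}{4s}\le2\Lambda e^{1-A}\frac{|\theta-\zeta|}{\theta_o}\le\frac{|\theta-\zeta|}{\theta_o},
$$

because $\frac{\pi^2}2\sqrt\kappa\,e^{(5-\kappa)/4}<1$ for $\kappa\ge20$. The function $t$ is convex on $[0,\pi/2]$ and vanishes at $0$. So its slope between $\theta$ and $\zeta$ is at least $t(\zeta)/\zeta\ge1/\theta_o$. This proves (a).

*The norm bound.* Consider the line $\theta=s(\nu-i)$ with $\nu$ real, and let primes denote derivatives in $\nu$. On this line the $n$th factor $\Theta_n$ has modulus one, and

$$
|\Theta_n-1|+|\Theta_n'|+|\Theta_n''|\le Ce^{-\pi|\nu-\nu_n|/2}.
$$

Therefore $\Theta/\Theta(0)-1$ and its first two derivatives are bounded by $C\varsigma e^{\pi|\nu|}$. On the same line,

$$
|\chi^G|=\exp\Big(\frac14-\frac{\sin^2(s\nu)\cosh2s}{4\sinh^2s}\Big).
$$

Since $s$ is bounded, $\chi^G$ and its first two derivatives are bounded by $Ce^{-c\nu^2}$ for $|\nu|\le\pi/(2s)$. Thus $U=\chi-\chi^G$ satisfies

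$$
\int_{|\nu|\le\pi/(2s)}\big(|U'|^2+|U''|^2\big)\,d\nu\le C\varsigma^2.
$$

Put $\xi_j=2sj$. On our line $U=\sum_jU_je^{\xi_j}e^{i\xi_j\nu}$, so Parseval's identity gives

$$
\sum_j|U_j|^2e^{2\xi_j}\xi_j^2(1+\xi_j^2)\le Cs\varsigma^2.
$$

For $j\ge1$ we have $W_j-V_j\le C\xi_je^{\xi_j}$, and $\sum_{j\ge1}(1+\xi_j^2)^{-1}\le C/s$. The Cauchy–Schwarz inequality gives $\|U\|_s\le C\varsigma$. By (21), $\|\chi\|_s\le0.9+Cc_0\le1$ when $c_0$ is small. □

**Lemma A2**
Every multiplier has $M(0)>0$. The function $\nu\mapsto M(s\nu)$ extends continuously to $|\Im\nu|\le1$ and analytically to the interior, and

$$
|M(s\nu)|\le C(1+|\nu|)^2M(0).
$$

*Proof*
For $\Re z\ge0$ and $0<\xi\le\infty$ put

$$
H_\xi(z)=\frac{1-e^{-\xi z}}{1-e^{-2\xi}}-\frac z2,\qquad H_\infty(z)=1-\frac z2.
$$

Then (10) reads

$$
M(s\nu)=\sum_j\omega_jH_{js}(1+i\nu)+\sum_j\omega_j'H_{js}(1-i\nu),
$$

and $H_\xi(1)=\frac12\tanh(\xi/2)\ge c\min\{\xi,1\}$.

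For $\xi\ge1$ we have $|H_\xi(z)|\le C(1+|z|)$. For $\xi\le1$, the bound $|1-e^{-z}-z|\le|z|^2/2$, valid for $\Re z\ge0$, gives

$$
|H_\xi(z)|\le\frac{\xi^2(|z|^2/2+|z|)}{1-e^{-2\xi}}\le C\xi(1+|z|)^2.
$$

Thus $|H_\xi(z)|\le C(1+|z|)^2H_\xi(1)$ in all cases. The series converge locally uniformly on the closed strip, and summation proves the claim. □

**Lemma A3**
Let $\Phi$ be continuous on $|\Im\nu|\le1$ and analytic in the interior, with $\Phi(0)=1$ and $|\Phi(\nu)|\le C_0(1+|\nu|)^3$. Let $0<\ell\le1$, and let $\nu_1,\ldots,\nu_N\in[\ell/2,\bar\nu]$ satisfy $|\nu_l-\nu_j|\ge\ell|l-j|/(2N)$. Then

$$
\exp\big(2Ne^{-\pi\bar\nu/2}\big)\le C+C^N\max_l|\Phi(\nu_l)|,
$$

where $C$ depends only on $C_0$ and $\ell$.

*Proof*
The product $\Omega(\nu)=\prod_l\tanh(\pi(\nu-\nu_l)/4)$ has modulus one on $\Im\nu=\pm1$, and its modulus tends to one at both ends of the strip. Apply the residue theorem to $\Phi(\nu)/[\Omega(\nu)\sinh(\pi\nu/2)]$. On the boundary $|\sinh(\pi\nu/2)|=\cosh(\pi\,\Re\nu/2)$, so the boundary integrals are bounded in terms of $C_0$. Hence

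$$
\frac1{|\Omega(0)|}\le C+\frac\pi2\sum_l\frac{|\Phi(\nu_l)|}{|\Omega'(\nu_l)|\sinh(\pi\nu_l/2)}.
$$

The inequality $\tanh(\xi/2)\le\exp(-2e^{-\xi})$ for $\xi>0$ gives $|\Omega(0)|\le\exp(-2Ne^{-\pi\bar\nu/2})$. The separation of the points gives

$$
|\Omega'(\nu_l)|\ge\frac\pi4\Big(\frac{c\ell}N\Big)^{N-1}(l-1)!\,(N-l)!\ge\frac\pi4\Big(\frac{c\ell}2\Big)^{N-1}e^{-N}.
$$

Here we used $(l-1)!\,(N-l)!\ge2^{1-N}(N-1)!$ and $N!\ge N^Ne^{-N}$. Since $\nu_l\ge\ell/2$, the assertion follows. □
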